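# A VARIABLE METRIC INERTIAL METHOD WITH SUPERLINEAR CONVERGENCE FOR SOLVABLE SUBANALYTIC MONOTONE INCLUSIONS IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be maximally monotone and let $B$ be monotone and Lipschitzian on $\mathbb R^d$, and suppose that $A+B$ has a zero. We construct a deterministic method that uses only values of $B$ and of one fixed resolvent of $A$, and converges to the zero nearest to a given point. If the two graphs are subanalytic, it reaches accuracy $\varepsilon$ after $N_0+C\ln\ln(1/\varepsilon)$ evaluations in exact arithmetic, with problem-dependent constants that the method need not know. No error bound, uniqueness, differentiability or strict complementarity is assumed. For semialgebraic graphs, $C$ depends only on the dimension and on the number and degrees of the defining polynomials. For rational semialgebraic data, $N_0$ is moreover at most linear in the bit size. Lower bounds for deterministic methods show that the order $\ln\ln(1/\varepsilon)$ is optimal on the subanalytic class, and that subanalyticity cannot be replaced by strong monotonicity alone or by $C^\infty$ smoothness alone.

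***Keywords:*** monotone inclusion, variable metric, inertial effect, superlinear convergence, subanalytic set.

## 1. Introduction

Convex programs, saddle point problems and fixed point problems for nonexpansive mappings can be written in the form

$$\text{find } x\in\mathcal H \text{ such that } 0\in(A+B)x, \tag{1.1}$$

where $A$ is maximally monotone and $B$ is monotone and $L$-Lipschitzian. Here $\mathcal H=\mathbb R^d$, and (1.1) is assumed to be solvable. A *call* means at most one evaluation of the resolvent $J_{\gamma A}$, with $\gamma$ fixed, and at most one evaluation of $B$. An iteration of Tseng's method [1] needs two calls. One call suffices for an iteration of the forward-reflected-backward method of Malitsky and Tam [2],

$$x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}). \tag{1.2}$$

Nguyen Van Dung [3] added an inertial term and a variable metric to (1.2) and proved weak convergence. Both devices are meant to increase speed, but [3] gives no rate. We ask whether the two together can give splitting methods the speed of Newton's method.

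Superlinear convergence is known under regularity assumptions at the solution. Burke and Qian [4] require the inverse operator to be differentiable at the origin. Themelis and Patrinos [5] require differentiability and regularity of the residual at the limit. Jiang and Mokhtari [6] treat smooth, strongly monotone equations. The methods of [7, 8] allow nonisolated solutions, but use an error bound and derivatives or generalized derivatives. Without regularity, the accelerated methods of [9, 10] have dimension-free polynomial rates, and ellipsoid methods reduce the residual linearly [11]. Even for the equation $x^3=0$, Newton's method converges only linearly.

We show that regularity at the solution is unnecessary when the graphs of $A$ and $B$ are subanalytic. In that case a single method, which knows only a bound on $L$, reports after $n$ calls a point $z_n$ with

$$\|z_n-x^\star\|\le\exp\big(-e^{(n-N_0)/C}\big)\qquad(n\ge N_0+C),$$

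where $x^\star$ is a solution and $C,N_0$ depend on the problem (Theorem 3.2). This covers every semidefinite program that has a primal-dual optimal pair with zero gap, however degenerate. Theorem 3.3 gives the corresponding lower bounds.

The two devices have separate roles. Multi-step inertia predicts the next point of a regularization path, with an error smaller than a high power of the regularization parameter. A secant metric then corrects the prediction. The main step of the proof shows that the region of fast correction shrinks only polynomially along the path, even if the whole path consists of points of nondifferentiability.

## 2. Preliminaries

### 2.1. Notations

We follow [12] for monotone operators. The scalar product is $\langle\cdot\mid\cdot\rangle$, the canonical basis is $(e_j)$, and $\mathbb B(y,r)$ is a closed ball. For a symmetric positive definite $U$, we write $\|x\|_U=\sqrt{\langle Ux\mid x\rangle}$.

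Fix $\gamma>0$ with $\gamma L<1/4$ and a point $\bar x\in\mathcal H$. Let $x^\star$ be the projection of $\bar x$ onto the closed convex set $\operatorname{zer}(A+B)$, and set

$$J=J_{\gamma A}=(\mathrm{Id}+\gamma A)^{-1},\qquad R=\|\bar x-x^\star\|,\qquad w^\star=x^\star-\gamma Bx^\star.$$

Thus $Jw^\star=x^\star$. For $\mu\in[0,1/4]$, define

$$B_\mu x=\gamma Bx+\mu(x-\bar x),\qquad F_\mu w=w-Jw+B_\mu Jw. \tag{2.1}$$

The operator $B_\mu$ is $\mu$-strongly monotone and $\frac12$-Lipschitzian. The mapping $F_\mu$ is a regularized form of Robinson's normal map [13]. One value of it costs one call, and

$$F_\mu w\in(\gamma A+B_\mu)(Jw). \tag{2.2}$$

**Definition 2.1.**

(i) *A set is definable if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$ [14]. It is subanalytic if its intersection with every ball is definable. A mapping has either property if its graph does.*

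(ii) *Problem (1.1) is semialgebraic of format $p$ if each of $\operatorname{gra}A$ and $\operatorname{gra}B$ is described by a Boolean combination of at most $p$ polynomial inequalities of degree at most $p$.*

(iii) *Such a problem has bit size $\tau\ge1$ if the coefficients of these polynomials, $\gamma$, and the coordinates of $\bar x$ are quotients of integers of absolute value at most $2^\tau$.*

Semialgebraic sets and graphs of real analytic mappings on $\mathbb R^d$ are subanalytic.

### 2.2. Technical results

The first four lemmas are known.

**Lemma 2.1.** *[14] Sets obtained from definable sets by first-order formulas are definable. Moreover:*

(i) *An infinite definable subset of $\mathbb R$ contains an open interval.*

(ii) *A definable mapping on a ball of $\mathbb R^d$ is $C^1$ outside a closed definable set of dimension less than $d$.*

(iii) *Dimension is additive under products and does not increase under definable mappings. A definable subset of $\mathbb R^n$ of dimension less than $n$ is nowhere dense.*

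(iv) *If $f\colon\,]0,\delta[\,\to\mathbb R^n$ is bounded and definable, there are an integer $q\ge1$ and a mapping $g$, analytic near $0$, with $f(s)=g(s^{1/q})$ for small $s$. In particular, if $f$ is real and positive, then $f(s)>s^a$ for some integer $a$ and all small $s$.*

**Lemma 2.2.** *[15] If $F$ is Lipschitzian and definable near $w$, then*

$$\|Fy-Fw-F'(y)(y-w)\|=o(\|y-w\|)$$

*as $y\to w$ through points of differentiability.*

**Lemma 2.3.** *[16]*

(i) *Every first-order formula in the language of ordered rings is equivalent over $\mathbb R$ to a Boolean combination of sign conditions on integer polynomials in its free variables.*

(ii) *If a nonzero Puiseux series $f$ satisfies $Q(s,f(s))=0$ for a nonzero polynomial $Q$ of degree at most $D$, then its ramification index and its leading exponent are at most $D$.*

**Lemma 2.4.** *[17] Let $E(y,U)=\{z:\|z-y\|_{U^{-1}}\le1\}$ and $u\ne0$. Set*

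$$y^+=y-\frac{Uu}{(d+1)\|u\|_U},\qquad U^+=\frac{d^2}{d^2-1}\Big(U-\frac{2\,Uuu^{\top}U}{(d+1)\|u\|_U^2}\Big), \tag{2.3}$$

*with $U^+=U/4$ if $d=1$. Then $E(y^+,U^+)$ contains $\{z\in E(y,U):\langle u\mid z-y\rangle\le0\}$, and its volume is at most $e^{-1/(2d+2)}$ times that of $E(y,U)$.*

Next we record the properties of the Tikhonov path.

**Lemma 2.5.** *Let $\mu\in\,]0,1/4]$. For all $w,w'\in\mathcal H$,*

$$\mu\|Jw-Jw'\|\le\|F_\mu w-F_\mu w'\|,\qquad \frac\mu2\|w-w'\|\le\|F_\mu w-F_\mu w'\|\le2\|w-w'\|. \tag{2.4}$$

*The mapping $F_\mu$ has a unique zero $w(\mu)$. The point $x(\mu)=Jw(\mu)$ satisfies $\|x(\mu)-\bar x\|\le R$. As $\mu\to0$, we have $x(\mu)\to x^\star$ and $w(\mu)\to w^\star$.*

*Proof.* The first inequality follows from (2.2) and strong monotonicity. Since $w=F_\mu w+(\mathrm{Id}-B_\mu)Jw$, it gives

$$\|w-w'\|\le\Big(1+\frac3{2\mu}\Big)\|F_\mu w-F_\mu w'\|\le\frac2\mu\|F_\mu w-F_\mu w'\|.$$

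The upper bound in (2.4) holds because $J$ and $\mathrm{Id}-J$ are nonexpansive.

The operator $\gamma A+B_\mu$ is maximally and strongly monotone, so it has a unique zero $x(\mu)$. Then $w(\mu)=x(\mu)-B_\mu x(\mu)$ satisfies $Jw(\mu)=x(\mu)$ and $F_\mu w(\mu)=0$.

From $\mu(\bar x-x(\mu))\in\gamma(A+B)x(\mu)$ we get $\langle\bar x-x(\mu)\mid x(\mu)-x^\star\rangle\ge0$, hence $\|x(\mu)-\bar x\|\le R$. The graph of $A+B$ is closed, so every cluster point of $x(\mu)$ as $\mu\to0$ is a solution within distance $R$ of $\bar x$. It therefore equals $x^\star$, and both limits follow. □

The last lemma turns a pointwise limit into a uniform power estimate.

**Lemma 2.6.** *Let $\varphi\colon\,]0,\delta]\times\,]0,1]\to[0,+\infty[$ be bounded and definable. Suppose that, for each $\mu$, the function $\varphi(\mu,\cdot)$ is nondecreasing and tends to $0$ at $0$. Then there are an integer $a\ge1$ and $\bar\mu>0$ such that*

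$$\varphi(\mu,r)\le r^{1/a}\qquad\text{whenever }0<\mu\le\bar\mu\text{ and }0<r\le\mu^a.$$

*Proof.* Let $\chi(\mu)=\limsup_{(\mu',r)\to(\mu,0)}\varphi(\mu',r)$. For positive integers $i,j$, consider the definable set

$$E_{ij}=\{\mu:\ \chi(\mu)>1/i,\ \ \varphi(\mu,1/j)\le1/i\}.$$

At an interior point of $E_{ij}$, monotonicity in $r$ would give $\chi\le1/i$. Thus $E_{ij}$ has no interior point, and it is finite by Lemma 2.1(i). The definable set $\{\chi>0\}=\bigcup_{i,j}E_{ij}$ is then countable, hence finite.

Choose $\delta'\in\,]0,\delta]$ with $\chi=0$ on $]0,\delta']$. By compactness, $\varphi(\cdot,r)\to0$ uniformly on $[s,\delta']$ for each $s\in\,]0,\delta'[$. Therefore

$$\psi(s)=\sup\{r\in\,]0,1]:\ \varphi(\mu,r)\le s\text{ for all }\mu\in[s,\delta']\} \tag{2.5}$$

is positive and definable. By Lemma 2.1(iv), there are $a\ge1$ and $\bar\mu<\min\{1,\delta'\}$ with $\psi(s)>s^a$ on $]0,\bar\mu]$. Given $\mu\le\bar\mu$ and $r\le\mu^a$, take $s=r^{1/a}$. Then $s\le\mu$ and $r<\psi(s)$, so $\varphi(\mu,r)\le s$. □

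## 3. Proposed method and convergences

### 3.1. Proposed method and related works

Fix an enumeration $(\xi_i)_{i\ge1}$ of the rational points of $\mathbb B(0,1)$. With one call, compute

$$\sigma=\|\bar x-J\bar x\|+\gamma\|BJ\bar x\|,\qquad\mu_0=\frac1{4+\sigma}.$$

**Algorithm 3.1** (order $\ell\ge2$). Set

$$m=\ell^2,\qquad\mu_k=\mu_0^{\,2^{k/m}},\qquad t_k=\mu_k^{1/\ell}.$$

Stage $k=0,1,\dots$ works with $\mu=\mu_k$ and $F=F_\mu$. It ends when it has a point $w_k$ such that

$$\|Fw_k\|\le\mu_k^\ell. \tag{3.1}$$

It then returns $x_k=Jw_k$ and $\gamma^{-1}F_0w_k\in(A+B)x_k$. Stages $k<m$ use only Step 3.

*Step 1 (inertia).* Set

$$v=w_{k-1}+\sum_{j=2}^m\alpha_{k,j}(w_{k-j}-w_{k-1}),\qquad\alpha_{k,j}=\prod_{\substack{1\le i\le m\\ i\ne j}}\frac{t_k-t_{k-i}}{t_{k-j}-t_{k-i}}. \tag{3.2}$$

If $v$ satisfies (3.1), end the stage with $w_k=v$.

*Step 2 (variable metric).* Perform the following round at most $\ell$ times. Put $h=\|Fv\|$. For $i=1,\dots,\ell$, let $y_i=v+h\xi_i$ and define a matrix $G_i$ by the secant equations

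$$G_i(h^\ell e_j)=F(y_i+h^\ell e_j)-Fy_i\qquad(1\le j\le d). \tag{3.3}$$

If $G_i$ is invertible, form the candidate $y_i-G_i^{-1}Fy_i$. Among $v$ and the candidates, choose the first point with the least value of $\|F\cdot\|$ as the new $v$. If it satisfies (3.1), end the stage with $w_k=v$.

*Step 3 (safeguard).* Start from $y=\bar x$ and $U=\mu^{-6}\,\mathrm{Id}$, and repeat the following. Compute $w=y-B_\mu y$ and $u=Fw$. If $\|u\|\le\mu^\ell$, end the stage with $w_k=w$. Otherwise update $(y,U)$ by (2.3).

A suitable order depends on the problem, so the final method shares its calls among all orders.

**Algorithm 3.2.** Run one copy of Algorithm 3.1 for each $\ell\ge2$. Give the $i$-th call of copy $\ell$ the label $i\ell(\ell-1)$, and execute the calls by increasing label, breaking ties by $\ell$. After $n$ calls, let $\lambda_n$ be the least parameter $\mu_k$ among all completed stages, if there are any. Report the pair $(z_n,u_n)\in\operatorname{gra}(A+B)$ returned by that stage.

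Since $\sum_{\ell\ge2}1/(\ell(\ell-1))=1$, at most $T$ calls have label at most $T$. Hence

$$\text{the first } i \text{ calls of copy }\ell\text{ are among the first } i\ell(\ell-1)\text{ calls.} \tag{3.4}$$

**Remark 3.1.** The method is not an instance of the scheme in [3]. Its inertia involves $m$ past points with coefficients of both signs, and the matrices $G_i^{-1}$ need not be symmetric. On the other hand, it never needs a resolvent of $A$ in a changed metric.

**Remark 3.2.** Several ingredients are classical.

- Extrapolation in a root of the path parameter is the idea of the power series method for singular analytic equations [18]. It also underlies interior-point methods for linear complementarity problems without strict complementarity [19]. Analytic reparametrization of the semidefinite central path is studied in [20].
- Step 2 is a finite-difference version of the semismooth Newton step [15, 21].
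- Step 3 is the ellipsoid method applied to Tseng's residual; compare [11].
- Renegar [22] obtained a $\ln\ln(1/\varepsilon)$ dependence for real algebraic formulas, by algebraic computation with explicitly given polynomials.

In the present setting the equations are nonsmooth and need not be algebraic, and only their values are available.

### 3.2. Global convergence

**Lemma 3.1.** *Every stage of Algorithm 3.1 ends. Stages $0,\dots,k$ together use at most $K_\ell\,d^2\ln(1/\mu_k)$ calls, where $K_\ell$ depends only on $\ell$. A stage that does not enter Step 3 uses at most $1+\ell^2(d+2)$ calls.*

*Proof.* The last assertion is a direct count. Consider Step 3. We have $\|F_\mu\bar x\|\le\sigma\le1/\mu$, so (2.4) gives

$$\|\bar x-x(\mu)\|\le\sigma+\sigma/\mu\le\mu^{-3}-1.$$

The initial ellipsoid therefore contains $V=\mathbb B(x(\mu),\mu^\ell/2)$.

At any iteration, put $x=Jw$. Then $u=y-x-(B_\mu y-B_\mu x)$, so $\|u-(y-x)\|\le\|y-x\|$. This means $2\langle u\mid y-x\rangle\ge\|u\|^2$. By (2.2) and monotonicity, $\langle u\mid x-x(\mu)\rangle\ge0$. Consequently,

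$$\langle u\mid y-x(\mu)\rangle\ge\tfrac12\|u\|^2.$$

If $\|u\|>\mu^\ell$, it follows that $\langle u\mid z-y\rangle\le0$ for all $z\in V$. By Lemma 2.4, every ellipsoid contains $V$. Comparing volumes bounds the number of updates by $2d(d+1)\ln(2\mu^{-\ell-3})$, and each iteration costs two calls.

Thus stage $k$ costs at most $d^2\ln(1/\mu_k)$ times a constant depending on $\ell$. The numbers $\ln(1/\mu_k)$ form a geometric progression of ratio $2^{1/m}$, and summation finishes the proof. □

**Theorem 3.1.** *For every solvable problem (1.1) on $\mathbb R^d$, Algorithm 3.2 satisfies $z_n\to x^\star$. There is an absolute constant $K$ such that, for $\varepsilon\in\,]0,1[$,*

$$\gamma\|u_n\|\le(1+R)\varepsilon\qquad\text{whenever }n\ge Kd^2\ln\frac{4+\sigma}\varepsilon.$$

*Proof.* By (2.4) and (3.1), every completed stage satisfies

$$\|x_k-x(\mu_k)\|\le\mu_k^{\ell-1},\qquad\|w_k-w(\mu_k)\|\le2\mu_k^{\ell-1}. \tag{3.5}$$

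Also $\|F_0w_k\|\le\mu_k^\ell+\mu_k\|x_k-\bar x\|\le2\mu_k^\ell+\mu_kR$. Hence

$$\|z_n-x(\lambda_n)\|\le\lambda_n,\qquad\gamma\|u_n\|\le(1+R)\lambda_n. \tag{3.6}$$

In the copy of order $2$, the first $k$ with $\mu_k\le\varepsilon$ satisfies $\mu_k\ge\min\{\mu_0,\varepsilon^2\}$. Lemma 3.1 and (3.4) then give $\lambda_n\le\varepsilon$ in the stated range of $n$. Both assertions follow from (3.6) and Lemma 2.5. □

### 3.3. Superlinear convergence

We use the following assumption, which holds whenever $\operatorname{gra}A$ and $\operatorname{gra}B$ are subanalytic.

**(S)** *The intersection of $\operatorname{gra}A$ with some ball centered at $(x^\star,-Bx^\star)$ is definable, and so is the intersection of $\operatorname{gra}B$ with some ball centered at $(x^\star,Bx^\star)$.*

Recall that $x=Jw$ if and only if $(x,(w-x)/\gamma)\in\operatorname{gra}A$. By (S) and continuity, $J$ and $BJ$ are definable on a ball $W=\mathbb B(w^\star,2\kappa)$. In the semialgebraic case we take $\kappa=1$.

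Let $\Omega$ be the set of interior points of $W$ near which both $J$ and $BJ$ are $C^1$. This set is open and definable, every $F_\mu$ is $C^1$ on it, and $\Sigma=W\setminus\Omega$ has dimension less than $d$.

**Lemma 3.2.** *Assume (S). There are an integer $a\ge1$ and $\bar\mu\in\,]0,1/4]$ such that the following hold, with $\ell=32a$ and $m=\ell^2$.*

(i) *There is a polynomial mapping $P\colon\mathbb R\to\mathcal H$ of degree less than $m$ such that, for $0<\mu\le\bar\mu$,*

$$\|w(\mu)-P(\mu^{1/\ell})\|\le\mu^{\ell-1},\qquad\|x(\mu)-x^\star\|\le\mu^{1/a}.$$

(ii) *If $0<\mu\le\bar\mu$, $y\in\Omega$ and $r=\|y-w(\mu)\|\le\mu^a$, then*

$$\|F_\mu y-F_\mu'(y)(y-w(\mu))\|\le r^{1+1/a}.$$

(iii) *If $\mu,h\in\,]0,\bar\mu]$ and $\|v-w(\mu)\|\le\bar\mu$, then for some $i\le a$ the point $y=v+h\xi_i$ satisfies*

$$\mathbb B(y,h^a)\subset\Omega,\qquad\|F_\mu'(y')-F_\mu'(y)\|\le h\quad\text{for all }y'\in\mathbb B(y,h^a).$$

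*Proof.* Choose $\delta\in\,]0,1/4]$ such that $\|w(\mu)-w^\star\|\le\kappa/2$ on $]0,\delta]$. On this interval $w(\cdot)$ is definable, since $w(\mu)$ is the unique zero of $F_\mu$ in $W$.

For (ii), set

$$\varphi(\mu,r)=\sup\Big\{\frac{\|F_\mu y-F_\mu'(y)(y-w(\mu))\|}{\|y-w(\mu)\|}:\ y\in\Omega,\ 0<\|y-w(\mu)\|\le r\Big\}.$$

This function is definable, nondecreasing in $r$, and bounded by $4$. For each fixed $\mu$ it tends to $0$ with $r$, by Lemma 2.2. Lemma 2.6 gives (ii).

For (iii), call a tuple $(\zeta_1,\dots,\zeta_{d+2})\in\mathcal H^{d+2}$ *bad* if there are $v\in\mathcal H$ and $h>0$ with $v+h\zeta_i\in\Sigma$ for all $i$. The bad tuples form a definable image of $\mathcal H\times\,]0,+\infty[\,\times\Sigma^{d+2}$. This image has dimension at most

$$d+1+(d+2)(d-1)=d(d+2)-1,$$

so it is nowhere dense. Hence some tuple of terms of $(\xi_i)$ is not bad. We obtain an integer $N$ such that

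$$\{v+h\xi_1,\dots,v+h\xi_N\}\cap\Omega\ne\varnothing\qquad\text{for all }v\in\mathbb B(w^\star,\kappa),\ 0<h\le\kappa. \tag{3.7}$$

For $h\in\,]0,\kappa]$, let $\eta(h)$ be the supremum of the radii $\rho\in\,]0,1]$ with the following property. For every $v\in\mathbb B(w^\star,\kappa)$, some $y=v+h\xi_i$ with $i\le N$ satisfies $\mathbb B(y,\rho)\subset\Omega$ and

$$\|F'_\mu(y')-F'_\mu(y)\|\le h\qquad\text{for all }y'\in\mathbb B(y,\rho),\ \mu\in[0,1/4].$$

By (3.7) and the continuity of $J'$ and $(BJ)'$ on $\Omega$, each $v$ has a neighborhood on which one positive radius works. Compactness gives $\eta(h)>0$. The function $\eta$ is definable, so $\eta(h)>h^a$ for some $a\ge N$ and all small $h$. This proves (iii) for sufficiently small $\bar\mu\le\min\{\delta,\kappa/2\}$.

Properties (ii) and (iii) persist when $a$ increases and $\bar\mu$ decreases. By Lemma 2.1(iv), $w(\mu)=g(\mu^{1/q})$ for small $\mu$, where $g$ is analytic and $g(0)=w^\star$. Increase $a$ to a multiple of $2q$, and let $P$ be the Taylor polynomial of degree $m-1$ of the analytic mapping $t\mapsto g(t^{\ell/q})$. Then

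$$\|w(\mu)-P(\mu^{1/\ell})\|=O(\mu^{m/\ell})=O(\mu^\ell),\qquad\|x(\mu)-x^\star\|\le\|w(\mu)-w^\star\|=O(\mu^{1/q}).$$

Decreasing $\bar\mu$ gives (i). □

The next lemma shows that this order eventually stops using the safeguard.

**Lemma 3.3.** *Let $a,\bar\mu,\ell$ be as in Lemma 3.2. There is $\theta>0$, depending only on $a$ and $d$, such that stage $k$ of Algorithm 3.1 of order $\ell$ does not enter Step 3 if $k\ge m$ and $\mu_{k-m}\le\min\{\bar\mu,\theta\}$.*

*Proof.* Choose $\theta$ with

$$96\sqrt d\,\theta\le1,\qquad8m2^m\theta\le1,\qquad\theta^{(2^{1/m}-1)/\ell}\le\tfrac12.$$

Write $\mu=\mu_k$, $F=F_\mu$ and $\nu=\mu_{k-m}=\sqrt\mu$.

*The inertial step.* For $i\ge k-m$ we have $t_{i+1}/t_i=t_i^{2^{1/m}-1}\le1/2$. Every factor of the products in (3.2) therefore has absolute value at most $2$, and $\sum_{j=1}^m|\alpha_{k,j}|\le m2^m$. The numbers $\alpha_{k,j}$, $1\le j\le m$, are Lagrange interpolation weights, so

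$$v=\sum_{j=1}^m\alpha_{k,j}w_{k-j},\qquad P(t_k)=\sum_{j=1}^m\alpha_{k,j}P(t_{k-j}).$$

By (3.5) and Lemma 3.2(i), $\|w_{k-j}-P(t_{k-j})\|\le3\nu^{\ell-1}$. Hence $\|v-w(\mu)\|\le4m2^m\nu^{\ell-1}$, and (2.4) gives

$$\|Fv\|\le8m2^m\nu^{\ell-1}\le\nu^{\ell-2}\le\mu^{\ell/4}=\mu^{8a}. \tag{3.8}$$

*One variable metric round.* Suppose that $0<h=\|Fv\|\le\mu^{8a}$. Then $h\le\bar\mu$ and $\|v-w(\mu)\|\le2h/\mu\le\bar\mu$. Let $y=y_i$ be the point given by Lemma 3.2(iii), and put $G=G_i$. Step 2 examines this point because $i\le a\le\ell$.

Since $h^\ell\le h^a$, the segments used in (3.3) lie in $\mathbb B(y,h^a)$. Integrating $F'$ along them gives

$$\|G-F'(y)\|\le\sqrt d\,h\le\mu/4.$$

By (2.4), $\|F'(y)z\|\ge\mu\|z\|/2$ for all $z$. Thus $G$ is invertible and $\|G^{-1}\|\le4/\mu$. Moreover,

$$r=\|y-w(\mu)\|\le2h/\mu+h\le3h/\mu\le\mu^a.$$

The candidate $y^+=y-G^{-1}Fy$ satisfies

$$G(y^+-w(\mu))=(G-F'(y))(y-w(\mu))-\big(Fy-F'(y)(y-w(\mu))\big).$$

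Using Lemma 3.2(ii) and (2.4), we obtain

$$\|Fy^+\|\le\frac8\mu\big(\sqrt d\,hr+r^{1+1/a}\big)\le96\sqrt d\,\mu^{-3}h^{1+1/a}\le\mu^{-4}h^{1+1/a}\le h^{1+1/(2a)}. \tag{3.9}$$

The last inequality uses $h\le\mu^{8a}$.

By (3.8) and induction, (3.9) applies in every round that is performed. Since $(1+1/(2a))^{4a}\ge4$, at most $4a\le\ell$ rounds reduce the residual from $\mu^{\ell/4}$ to $\mu^\ell$. The stage therefore ends before Step 3. □

For semialgebraic problems, the constants can be controlled.

**Lemma 3.4.** *If (1.1) is semialgebraic of format $p$, the integer $a$ in Lemma 3.2 can be chosen as a function of $d$ and $p$. If the problem also has bit size $\tau$, then $\bar\mu$ can be chosen so that*

$$\ln\frac{1+R}{\mu_0\bar\mu}\le c\,\tau,$$

*where $c$ depends only on $d$ and $p$.*

*Proof.* For given $d$ and $p$ there are finitely many Boolean patterns, so we may fix one. We apply Lemma 2.3(i) with the coefficients and the other real parameters kept as free variables. The resulting degree bounds are then independent of their values. We also use that a set with empty interior, described by sign conditions, lies in the zero set of the product of the nonzero polynomials in the description.

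First, $\Sigma$ lies in the zero set of a nonzero polynomial $Q$ of degree at most $D_1(d,p)$. The polynomials of degree at most $D_1$ form a finite-dimensional space, and $(\xi_i)$ is dense in a ball. Hence there is $N=N(d,p)$ such that no nonzero polynomial of this space vanishes at all of $\xi_1,\dots,\xi_N$. Applying this to $Q(v+h\,\cdot)$ proves (3.7) with this $N$.

The function $\eta$, the function $\psi$ in (2.5), and the coordinates of $w(\cdot)$ are now given by formulas depending only on $d$ and $p$, with real parameters. Each satisfies a nontrivial polynomial equation of degree at most $D(d,p)$. By Lemma 2.3(ii), the proof of Lemma 3.2 works with $q=D!$ and with any multiple $a$ of $2q$ exceeding $\max\{N,D\}$.

Fix this $a$. The statement that (i)–(iii) of Lemma 3.2 hold is a first-order formula whose free variables are $\bar\mu$, $\gamma$, $\bar x$ and the coefficients. Indeed, the $\xi_i$ are fixed rational points, the coefficients of $P$ are quantified, and $x^\star$, $w(\cdot)$ and $\Omega$ are defined from the data.

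Eliminate the quantifiers, substitute data of bit size $\tau$, and clear denominators. We obtain sign conditions on integer polynomials in $\bar\mu$ with coefficients bounded by $2^{c_1\tau}$, where $c_1=c_1(d,p)\ge1$. By Cauchy's root bound, those that are not identically zero have no root in $]0,2^{-c_1\tau-1}]$. The formula is true for small $\bar\mu$, so it is true on this whole interval.

Likewise, each of $R$ and $\sigma$ is the only solution of such a formula, and hence a root of a nonzero integer polynomial with coefficients bounded by $2^{c_2\tau}$. Cauchy's bound gives $R,\sigma\le2^{c_2\tau+1}$, and the estimate follows. □

We can now prove the main theorem.

**Theorem 3.2.** *Let (1.1) be a solvable problem on $\mathbb R^d$ that satisfies (S). There are constants $C,N_0>0$ such that, for every $\varepsilon\in\,]0,1/3]$, Algorithm 3.2 satisfies*

$$\|z_n-x^\star\|+\gamma\|u_n\|\le\varepsilon\qquad\text{whenever }n\ge N_0+C\ln\ln\frac1\varepsilon. \tag{3.10}$$

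*If the problem is semialgebraic of format $p$, then $C$ can be chosen to depend only on $d$ and $p$. If it also has bit size $\tau$, one can take $N_0=C\tau$.*

*Proof.* Take $a,\bar\mu,\ell,\theta$ from Lemmas 3.2 and 3.3. When $\lambda_n\le\bar\mu$, (3.6) and Lemma 3.2(i) give

$$\|z_n-x^\star\|+\gamma\|u_n\|\le(R+3)\lambda_n^{1/a}.$$

It therefore suffices that the copy of order $\ell$ complete a stage with

$$\mu_k\le\beta:=\min\Big\{\bar\mu,\Big(\frac\varepsilon{R+3}\Big)^a\Big\}.$$

Since $\mu_k\le4^{-2^{k/m}}$, this takes at most $2+m\log_2\log_4(1/\beta)$ stages.

By Lemma 3.3, a stage that enters Step 3 has $\mu_k>\min\{\mu_0,\bar\mu,\theta\}^2$. By Lemma 3.1, all such stages together cost at most

$$2K_\ell\,d^2\ln\frac1{\mu_0\bar\mu\theta}$$

calls, and every other stage costs at most $1+\ell^2(d+2)$ calls. By (3.4), Algorithm 3.2 needs at most $\ell(\ell-1)$ times the total. This is bounded by

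$$C_1(a,d)\Big(\ln\frac{1+R}{\mu_0\bar\mu}+\ln\ln\frac1\varepsilon\Big).$$

As $(\lambda_n)$ is nonincreasing, (3.10) follows. Lemma 3.4 gives the remaining assertions. □

**Corollary 3.1.**

(i) *Suppose that the semidefinite program*

$$\min\{\langle M\mid X\rangle:\ \mathcal LX=b,\ X\succcurlyeq0\}$$

*has a primal-dual optimal pair with zero gap. Then (3.10) holds for such a pair, with $C$ depending only on the matrix size and the number of constraints. A call needs one projection onto the positive semidefinite cone and one application of each of $\mathcal L$ and $\mathcal L^*$.*

(ii) *If $T\colon\mathbb R^d\to\mathbb R^d$ is nonexpansive, is subanalytic and has a fixed point, then the fixed point nearest to $\bar x$ can be approximated within $\varepsilon$ using $O(\ln\ln(1/\varepsilon))$ values of $T$ as $\varepsilon\to0$.*

*Proof.* For (i), take $A(X,y)=N_+(X)\times\{0\}$, where $N_+$ is the normal cone operator of the positive semidefinite cone, and $B(X,y)=(M-\mathcal L^*y,\ \mathcal LX-b)$. The zeros of $A+B$ are the optimal pairs with zero gap, and the format depends only on the sizes. For (ii), take $A=0$ and $B=\mathrm{Id}-T$. □

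**Remark 3.3.** Step 3 can be replaced by the forward-reflected-backward iteration

$$w^{j+1}=Jw^j-2B_\mu Jw^j+B_\mu Jw^{j-1}.$$

Since $\gamma L+\mu<1/2$, the convergence theorem of [2] gives $Jw^j\to x(\mu)$. Hence $w^j\to w(\mu)$, and every stage ends. Lemma 3.3 is unchanged, so (3.10) remains valid with a different $N_0$. The logarithmic count in Theorem 3.1 and the choice $N_0=C\tau$ are not claimed for this variant.

### 3.4. Lower bounds

Let $d=1$ and $A=0$. A deterministic method chooses each point $y_{n+1}$ from the values $By_1,\dots,By_n$. Its reported points can be inserted into the sequence $(y_n)$, which at most doubles the index. The constructions below follow the adversary arguments used for root finding in [23, 24].

**Theorem 3.3.** *For every deterministic method and each item below, there is a monotone $B\colon\mathbb R\to\mathbb R$ with the stated properties. It has a unique zero $x^\star\in[-1,1]$, and its Lipschitz constant is bounded by an absolute constant.*

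(i) *$B$ is analytic and strongly monotone, and $|y_n-x^\star|\ge4^{-4^n}$ for all $n\ge1$.*

(ii) *$B$ is strongly monotone, and $|y_n-x^\star|\ge4^{-n}$ for all $n\ge1$.*

(iii) *$B$ is $C^\infty$, and $|y_n-x^\star|\ge4^{-n}$ for all $n\ge1$.*

(iv) *For a prescribed integer $N\ge1$, $B$ has three affine pieces with coefficients of $O(N)$ bits, and $|y_n-x^\star|\ge4^{-N}$ for all $n\le N$.*

*Proof.* (i) Put $\delta_n=4^{-4^n}$ and $f_0=\mathrm{Id}$. With signs to be chosen, let

$$f_{n+1}=f_n\pm\frac{\delta_n}4g_n,\qquad g_n(x)=\prod_{i=1}^n\tanh(x-y_i).$$

The query $y_n$ receives the answer $f_n(y_n)$, which later terms do not alter. We have $|g_n|\le1$ on the strip $|\operatorname{Im}x|<\pi/4$, and $|g_n'|\le n$ on $\mathbb R$. Hence $B=\lim f_n$ is analytic, and $B'$ and all $f_n'$ take values in $[1/2,3/2]$. The zeros $r_n$ of $f_n$ satisfy $r_0=0$ and $|r_{n+1}-r_n|\le\delta_n/2$, and they converge to $x^\star$.

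Suppose that $|y_i-r_i|\ge2\delta_i$ for $1\le i\le n$. Then $|y_i-r_n|\ge\delta_i$, so for $n\ge1$,

$$|g_n(r_n)|\ge\prod_{i=1}^n\frac{\delta_i}2\ge\delta_n^2,$$

while $g_0=1$. The two possible values of $r_{n+1}$ lie on opposite sides of $r_n$, each at distance at least $\delta_n|g_n(r_n)|/6\ge2\delta_{n+1}$. One sign therefore gives $|y_{n+1}-r_{n+1}|\ge2\delta_{n+1}$. Passing to the limit yields $|y_n-x^\star|\ge\delta_n$.

(ii)–(iv) Let $c_0=0$ and $I_n=[c_n-4^{-n},c_n+4^{-n}]$. Put $c_{n+1}=c_n+4^{-n}/2$ if $y_{n+1}\le c_n$, and $c_{n+1}=c_n-4^{-n}/2$ otherwise. Then

$$\operatorname{dist}(y_{n+1},I_{n+1})\ge4^{-n-1},$$

and $I_n\setminus I_{n+1}$ consists of two intervals, of lengths $4^{-n-1}$ and $5\cdot4^{-n-1}$.

For (ii) and (iii), give $B$ the values $-b_n$ and $b_n$ at the left and right ends of $I_n$. Interpolate on the two intervals by rescaled copies of a fixed increasing function. This determines $By_{n+1}$ before the next query is made. The zero $x^\star$ is the common point of the intervals $I_n$.

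For (ii), take $b_n=4^{-n}$, interpolate linearly, and set $Bx=x$ outside $I_0$. All slopes lie in $[3/5,3]$.

For (iii), take $b_n=2^{-n^2}$, use a $C^\infty$ function that is flat at both ends, and set $Bx=\operatorname{sign}x$ outside $I_0$. For fixed $j$, the $j$-th derivative on $I_n\setminus I_{n+1}$ is $O(4^{nj}2^{-n^2})$. All derivatives are bounded and tend to $0$ at $x^\star$, so $B$ is Lipschitzian and $C^\infty$.

For (iv), answer the query $y_n$, for $n\le N$, by $-4^{-N}$ if it lies to the left of $I_n$ and by $4^{-N}$ otherwise. These answers agree with

$$Bx=\max\{-4^{-N},\min\{x-c_N,4^{-N}\}\},$$

and $4^Nc_N$ is an integer of absolute value at most $4^N$. □

**Remark 3.4.** By (i), the order $\ln\ln(1/\varepsilon)$ in (3.10) cannot be improved on the subanalytic class. By (ii) and (iii), neither strong monotonicity alone nor smoothness alone guarantees superlinear convergence of the iterates. By (iv), $N_0$ cannot be bounded in terms of $d$ and $p$ only, and its linear dependence on $\tau$ is optimal.

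## 4. Conclusions

In finite dimension, multi-step inertia and secant metrics give doubly exponential convergence on every solvable inclusion (1.1) with subanalytic graphs. The method uses only the evaluations available to the forward-reflected-backward method. Degeneracy of the solution affects the constants but not the order $\ln\ln(1/\varepsilon)$, which is optimal for deterministic methods on this class.

The result assumes exact real arithmetic. It gives R-superlinear convergence of the reported points, and its constants may be very large. Useful explicit bounds for particular classes, such as semidefinite programs, remain to be found.
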